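# Strongly Adaptive Bandits in Worlds with Many Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner cannot have near-optimal regret on all time intervals at once, and work on non-stationary contextual bandits has inherited this impossibility from the context-free problem. We ask whether it survives when there are many contexts, and find that it does not. With $d$ contexts, $K$ actions and $T$ rounds, an efficient algorithm has the minimax regret $\widetilde O(\sqrt{dKn})$ on every interval of every length $n$ as soon as $d\ge (T/K)^{1/3}$. The adversary is oblivious but otherwise unrestricted, and the threshold is tight up to logarithmic factors.

More generally, we determine the whole trade-off between short and long intervals. Its Pareto frontier is $\sqrt{dKn}+\mu n+K/\mu$, where $\mu$ is an exploration rate. The best previous guarantee is $\mu n+dK/\mu$. We prove that the previous guarantee is optimal for algorithms that treat the contexts separately, and for all algorithms against an adaptive adversary. Thus $d$ unrelated bandit problems are polynomially easier to track together than apart. The frontier extends to products of arbitrary finite policy classes.

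## 1 Introduction

In a changing environment, one would like a learner to compete on each stretch of time with the policy that is best for that stretch. An algorithm is *strongly adaptive* if, on every interval, it nearly matches the minimax regret for the length of that interval. Daniely et al. (2015) showed that this is possible with full information and impossible for multi-armed bandits. A learner that explores rarely misses short opportunities, and one that explores often loses too much in the long run.

Luo et al. (2018) brought interval regret to contextual bandits, and cite this impossibility as the obstacle to handling all interval lengths together. For a class of $N$ policies, their best guarantee on an interval of length $n$ amounts to $\mu n+K\ln N/\mu$, with $\mu$ chosen in advance. This matches the minimax rate $\sqrt{Kn\ln N}$ at only one scale of $n$. The second term is the regret incurred before the learner reacts to a change, and it grows with the complexity of the class.

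We ask whether it has to. Take the most basic class, consisting of all maps from $d$ contexts to $K$ actions. This is a collection of $d$ unrelated bandit problems, and each one alone has reaction cost $K/\mu$. Their static regrets add up. *Do their reaction costs add up too?*

They do not: the reaction cost can be paid once in total. A change that causes large regret is either concentrated in a few contexts, where slow learners already limit the damage, or spread over many contexts, where a small random set of fast learners will notice it. We turn this into an algorithm, Ada-Pool, that needs no notion of a change point and works for arbitrary reward sequences.

Table 1 summarizes the results. For example, take two actions and $d=T^{1/3}$, so that the optimal regret over the whole horizon is $T^{2/3}$. Any algorithm that attains this while treating contexts separately has essentially linear regret on some interval of length $T^{2/3}$. Ada-Pool has regret $\widetilde O(\sqrt T)$ on all such intervals.

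| Algorithm | Regret at length $n$ | Tuned for the whole horizon | Best $\Gamma$ with regret $\sqrt{\Gamma n}$ for all $n$ | Optimal among |
|---|---|---|---|---|
| Exp4.S (baseline) | $\mu n+d\kappa/\mu$ | $\sqrt{d\kappa T}$ | $(d\kappa)^{2/3}T^{1/3}$ | separable algorithms, and algorithms for adaptive adversaries (Theorem 3) |
| Ada-Pool | $\sqrt{d\kappa n}+\mu n+\kappa/\mu$ | $\sqrt{d\kappa n}+\sqrt{\kappa T/d}$ | $d\kappa+\kappa^{2/3}T^{1/3}$ | all algorithms (Theorem 2) |

*Table 1: Results for a product of $d$ classes of size $M$, with $\kappa=K\ln M$ and $T\ge d\kappa$. Logarithmic factors are omitted. Theorem 3 concerns the class of all maps, for which $M=K$.*

**Related work.** Interval regret goes back to Hazan and Seshadhri (2007). Lu et al. (2024) obtain strongly adaptive bandit algorithms by allowing a second, free query in each round. We use ordinary bandit feedback.

Optimal switching or dynamic regret without tuning is known for stochastic rewards (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021), through randomized exploration at many scales. The closest algorithm to ours is that of Zhang (2026), who obtains $\widetilde O(\sqrt{(S+1)KT})$ regret against an oblivious adversary for an unknown number $S$ of switches. It runs interval subroutines with their own learning rates, and their accumulated advantage governs the rate of a main learner. Our budget rule is of the same kind, and we do not claim that idea. Those results bound regret over the whole horizon. The new elements here are the guarantee on each interval and the pooling across contexts. By Theorem 3, running any context-free algorithm in each context cannot give this guarantee.

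We also use the confidence bonus of Exp3.P and Exp4.P (Auer et al., 2002; Beygelzimer et al., 2011), the mixing step of Herbster and Warmuth (1998), and a prior concentrated on a benchmark, as in Even-Dar et al. (2008). Gaps between oblivious and adaptive adversaries for switching regret are studied by Marinov and Zimmert (2021) and Qian and Wei (2026). The benefit of solving unrelated problems jointly recalls the compound decision problem of Robbins (1951).

## 2 Preliminaries

There are $K\ge2$ actions and $T\ge2$ rounds. In round $t$ the learner sees $x_t\in\mathcal X$, draws $a_t$ from a distribution $p_t$ on $[K]$, and observes only $r_t(a_t)$, where $r_t\in[0,1]^K$. We write $\hat r_t(a)=r_t(a)\mathbf 1\{a=a_t\}/p_t(a)$.

An *oblivious* adversary fixes all pairs $(x_t,r_t)$ in advance, possibly at random. An *adaptive* adversary may use past actions. Adversaries are oblivious unless stated otherwise. The regret on an interval $I$ is
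$$\mathrm{Reg}(I)=\mathrm{OPT}(I)-\sum_{t\in I}r_t(a_t),\qquad \mathrm{OPT}(I)=\max_{\pi\in\Pi}\sum_{t\in I}r_t(\pi(x_t)).$$

**Definition 1.** A *product class* is given by a partition of $\mathcal X$ into cells $\mathcal X_1,\dots,\mathcal X_d$ and, for each $j$, a class $\Pi_j$ of at most $M\ge2$ maps $\mathcal X_j\to[K]$. A policy in $\Pi$ chooses one member of $\Pi_j$ for each cell. The *tabular class* has one context per cell and contains all maps $[d]\to[K]$.

We put $\kappa=K\ln M$, so $d\kappa=K\ln|\Pi|$ when all factors have size $M$. The cell of $x_t$ is $j_t$.

A *profile* is a nondecreasing function $f:[T]\to(0,\infty)$. An algorithm *achieves* $f$ if, for every adversary, interval $I$ and policy $\pi$,
$$\mathbb E\Big[\sum_{t\in I}r_t(\pi(x_t))-r_t(a_t)\Big]\le f(|I|).$$
An algorithm is *separable* if its actions in a cell do not depend on rewards observed in other cells. It may share its clock and its random bits across cells.

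The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide polylogarithmic factors in $T$, $K$ and the inverse failure probability $1/\delta$. They do not hide $\ln M$.

## 3 Interval Regret

The baseline is Exp4.S. With parameter $L$, it has expected regret $O(\sqrt{LK\ln(|\Pi|L)})$ on every interval of length at most $L$ (Luo et al., 2018). Taking $L\approx d\kappa/\mu^2$ and cutting longer intervals into pieces gives the profile $\widetilde O(\mu n+d\kappa/\mu)$.

### 3.1 Ada-Pool

Pad the horizon so that $T=2^H$. A *$k$-block* is an interval of the form $[(i-1)2^k+1,\,i2^k]$.

The algorithm has levels $0,\dots,H+1$. Each level keeps one exponential-weights learner per cell, and all levels learn from the same feedback. Level $0$ chooses the actions. Level $k\le H$ is responsible for $k$-blocks, and divides each of them into *phases*.

When a phase begins, level $k$ copies the weights of level $k+1$ and draws an independent, heavy-tailed learning rate for every cell. The scale of these rates is a *budget* $\nu_k$ shared by all cells. The budget doubles when level $k$ has gained enough over level $k+1$, summed over the cells.

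Gains are measured with the soft maximum
$$\sigma_{\eta,q}(y)=\frac1\eta\ln\sum_\pi q(\pi)e^{\eta y(\pi)}.$$

---

**Algorithm 1: Ada-Pool**

**Input:** $\mu\in(0,1]$ and $\delta\in(0,1)$.

**Define:** $h=H+1$, $A=72h^3$, $\gamma=\frac{\mu}{2K}$, $\alpha=\frac1{2T^2}$, $\iota=\ln\frac{6T^3}{\delta}$, $\lambda=\ln M+\iota$, and
$$\bar\eta_k=\min\Big\{\frac1{2K},\ \max\Big\{\gamma,\sqrt{\frac{d\lambda}{K2^k}}\Big\}\Big\}.$$

**Initialize:** $q_{H+1,j}=\mathrm{Unif}(\Pi_j)$ and $\eta_{H+1,j}=\gamma$ for all $j$.

**For** $t=1,\dots,T$:

1. For $k=H,\dots,0$:
   - (a) If $t$ begins a $k$-block, set $\nu_k\leftarrow\gamma$. Otherwise, if $\nu_k<\bar\eta_k$ and $G_k\ge AK2^k\nu_k$, *raise* the budget: $\nu_k\leftarrow\min\{2\nu_k,\bar\eta_k\}$.
   - (b) If some $\nu_i$ with $i\ge k$ was assigned in this round, begin a new level-$k$ phase. Set $G_k\leftarrow0$. For each cell $j$, draw a fresh uniform $\omega\in(0,1)$ and set
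   $$\xi_{k,j}\leftarrow\min\{\bar\eta_k,\nu_k/\omega\},\qquad \eta_{k,j}\leftarrow\max\{\eta_{k+1,j},\xi_{k,j}\},$$
   $$q_{k,j}\leftarrow(1-\alpha)q_{k+1,j}+\alpha\,\mathrm{Unif}(\Pi_j).$$
2. Observe $x_t$, let $j=j_t$, and play according to
$$p_t(a)=\eta_{0,j}+(1-K\eta_{0,j})\sum_{\pi:\pi(x_t)=a}q_{0,j}(\pi).$$
3. For $k=0,\dots,H+1$, let
$$y(\pi)=\hat r_t(\pi(x_t))+\frac{2\eta_{k,j}}{p_t(\pi(x_t))},\qquad u_{k,t}=\sigma_{\eta_{k,j},q_{k,j}}(y),$$
and update $q_{k,j}(\pi)\leftarrow q_{k,j}(\pi)\exp\big(\eta_{k,j}(y(\pi)-u_{k,t})\big)$.
4. For $k=0,\dots,H$, set $G_k\leftarrow G_k+u_{k,t}-u_{k+1,t}$.

---

**Theorem 1.** *For every product class and oblivious adversary, with probability at least $1-\delta$, Ada-Pool satisfies*
$$\mathrm{Reg}(I)=\widetilde O\Big(\sqrt{d\kappa|I|}+\mu|I|+\frac\kappa\mu\Big)$$
*for all intervals $I$ simultaneously.*

The proof, in Appendix B, rests on two facts.

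First, the soft maximum increases with the learning rate, so the gain of a level over a phase is essentially never negative. Each raise is therefore paid for by gains already made, and the exploration done for short blocks does little harm to long ones.

Second, consider a cell in which level $k+1$ would have large regret $g$. With probability of order $\nu_kg/\lambda$, level $k$ draws a rate high enough to recover a constant fraction of $g$. The expected number of such cells is proportional to the *total* regret, however it is spread. The delay in noticing this regret therefore carries no factor $d$.

**Efficiency.** A round takes $O((dM+K)\log T)$ arithmetic operations, although $|\Pi|$ can be $M^d$.

### 3.2 Lower Bounds

The next two theorems hold for every profile $f$ and every $n\le T$, with
$$\mu=\min_{n'\le T}f(n')/n'.$$
Their proofs are in Appendix C.

**Theorem 2.** *(a) If $f$ is achieved for the tabular class, then*
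$$f(n)=\Omega\big(\min\{n,\ \sqrt{dKn}+\mu n+K/\mu\}\big).$$
*(b) For all $d$ and $M\ge K\ge3$, there is a product class with factors of size $M$ for which every achievable $f$ satisfies*
$$f(n)=\widetilde\Omega\big(\min\{n,\ \sqrt{d\kappa n}+\mu n+\kappa/\mu\}\big).$$

Regret never exceeds $n$. Hence, for these classes, every achievable profile is matched at all lengths, up to logarithmic factors, by Ada-Pool with a single value of $\mu$.

The case $d=1$ of part (b) shows that Exp4.S cannot be improved for the worst class of a given size. Two classes with the same cardinality and the same static regret can thus have very different interval regret.

Both pooling and obliviousness are necessary for Theorem 1.

**Theorem 3.** *For the tabular class, suppose that $f$ is achieved either by a separable algorithm against oblivious adversaries, or by any algorithm against adaptive adversaries. Then*
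$$f(n)=\Omega\big(\min\{n,\ \mu n+dK/\mu\}\big).$$

## 4 Implications

Throughout this section $T\ge d\kappa$. Bounds in expectation follow from Theorem 1 with $\delta=1/T$, and optimality refers to the classes in Theorem 2.

**Adaptivity at no long-run cost.** Choosing $\mu=\sqrt{d\kappa/T}$ preserves the optimal regret over the whole horizon.

**Corollary 1.** *With this choice, with probability at least $1-\delta$, every interval satisfies*
$$\mathrm{Reg}(I)=\widetilde O\big(\sqrt{d\kappa|I|}+\sqrt{\kappa T/d}\big).$$
*In particular, the regret is minimax optimal up to logarithmic factors whenever $|I|\ge T/d^2$.*

The additive term *decreases* as cells are added.

**Strong adaptivity.** A different choice of $\mu$ treats all lengths alike.

**Corollary 2.** *The smallest $\Gamma$ for which the profile $\sqrt{\Gamma n}$ is achievable is*
$$\widetilde\Theta\big(d\kappa+\kappa^{2/3}T^{1/3}\big).$$
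*So the minimax rate $\widetilde O(\sqrt{d\kappa n})$ is achievable at all lengths if and only if $d=\widetilde\Omega((T/\kappa)^{1/3})$.*

This is consistent with Daniely et al. (2015), because $d$ grows with $T$. The proofs of this corollary and the next are in Appendix D.

**Switching and dynamic regret.** Suppose, as in Luo et al. (2018), that the pairs $(x_t,r_t)$ are drawn independently. Let $\mathcal R_t(\pi)$ be the expected reward of $\pi$ in round $t$, and let $\pi_t^\star$ maximize it. Put
$$\Delta_{[s,e]}=\sum_{t=s+1}^e\max_\pi|\mathcal R_t(\pi)-\mathcal R_{t-1}(\pi)|,$$
and let $S_I-1$ be the number of changes of $\pi_t^\star$ inside $I$.

**Corollary 3.** *Let $\Gamma=d\kappa+\kappa^{2/3}T^{1/3}$ and $\mu=(\kappa/T)^{1/3}$. On every interval $I$, Ada-Pool satisfies*
$$\mathbb E\Big[\sum_{t\in I}r_t(\pi_t^\star(x_t))-r_t(a_t)\Big]=\widetilde O\Big(\min\Big\{\sqrt{\Gamma S_I|I|},\ (\Gamma\Delta_I)^{1/3}|I|^{2/3}+\sqrt{\Gamma|I|}\Big\}\Big).$$

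Above the threshold of Corollary 2, these are the rates of a learner that is told $I$, $S_I$ and $\Delta_I$ in advance.

## 5 Conclusions

The cost of learning adds up across unrelated contexts, while the cost of reacting to change need not. We determined the resulting trade-off for the tabular class and for worst-case product classes, up to logarithmic factors that we have not optimized. Two questions remain: 1) which classes without product structure have reaction cost below $K\ln|\Pi|/\mu$; and 2) when the enumeration of each factor $\Pi_j$ can be replaced by an optimization oracle.

## Appendix A. Preliminaries

The function $\sigma_{\eta,q}(y)$ is convex and nondecreasing in $y$, nondecreasing in $\eta$, and equal to $c$ when $y\equiv c$. Its gradient at $y$ is the distribution proportional to $q(\pi)e^{\eta y(\pi)}$. We also use three standard concentration facts.

**Lemma 1.**

(i) *Let $X_1,\dots,X_n\in[0,b]$ be adapted, with conditional means $m_1,\dots,m_n$. Each of the following fails with probability at most $e^{-\iota}$:*
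$$\sum X_i\le2\sum m_i+b\iota,\qquad \sum X_i\ge\tfrac12\sum m_i-b\iota.$$

(ii) *If $0<\beta\le p_t(a)$, then, over the draw of $a_t$,*
$$\mathbb E\exp\big(\pm\beta(\hat r_t(a)-r_t(a))-\beta^2/p_t(a)\big)\le1.$$

(iii) *The average of $m$ independent nonnegative variables with mean $1$ and second moment at most $v$ is at most $1/2$ with probability at most $e^{-m/(8v)}$.*

*Proof.* For (i), use $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$, followed by Markov's inequality. For (ii), the estimation error has mean zero, and its absolute value and variance are at most $1/p_t(a)$. Apply $e^z\le1+z+z^2$. For (iii), each variable $X$ satisfies $\mathbb Ee^{-\beta X}\le e^{-\beta+\beta^2v/2}$. Take $\beta=1/(2v)$. ∎

## Appendix B. Proofs for Ada-Pool

Condition on the sequence $(x_t,r_t)$. Assume $\gamma\ge1/T$ and $d\le T$, since otherwise Theorem 1 is trivial.

The caps $\bar\eta_k$ are nonincreasing in $k$, and $2^k\bar\eta_k$ is nondecreasing. Whenever a level begins a phase, all lower levels do too. Consequently, at all times and for $k\le H$,
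$$\gamma\le\max\{\eta_{k+1,j},\nu_k\}\le\eta_{k,j}\le\bar\eta_k,\qquad p_t(a)\ge\eta_{k,j_t}.\tag{1}$$
A budget is raised at most $H$ times in one of its blocks. So a $k$-block contains at most $1+Hh\le h^2$ phases of level $k$.

### B.1 Notation and the good event

Fix $k\le H$ and $s\le t$, and suppose that a level-$k$ phase begins in round $s$ with budget $\nu$. Let $q_j=q_{k+1,j}$, $\eta'_j=\eta_{k+1,j}$, $\eta_j=\eta_{k,j}$ and $\xi_j=\xi_{k,j}$, all taken after Step 1 of round $s$.

Let $n_j$ count the rounds of $[s,t]$ in cell $j$. Summing over those rounds, define
$$R_j(\pi)=\sum_\tau r_\tau(\pi(x_\tau)),\qquad \hat R_j(\pi)=\sum_\tau\hat r_\tau(\pi(x_\tau)),\qquad V_j(\pi)=\sum_\tau\frac1{p_\tau(\pi(x_\tau))}.$$
Let $w_j$ be the gradient of $\sigma_{\eta'_j,q_j}$ at $R_j$, and put
$$g_j=\max_\pi R_j(\pi)-\sigma_{\eta'_j,q_j}(R_j),\qquad \bar g_j=\min\Big\{g_j,\ \frac{2\lambda}{\max\{\eta'_j,\nu\}}\Big\}.$$
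The function $R_j$ is deterministic. Therefore $g_j$, $\bar g_j$ and $w_j$ are determined *before* level $k$ draws its rates in round $s$. This is the main use of obliviousness.

Call cell $j$ *heavy* if $\bar g_j\ge8\lambda/\bar\eta_k$. Call a heavy cell *caught* if $\xi_j\ge8\lambda/\bar g_j$, and let $Z$ count the caught cells. For a heavy cell,
$$4\max\{\eta'_j,\nu\}\le8\lambda/\bar g_j\le\bar\eta_k.\tag{2}$$
Given the history before the draws, heavy cells are therefore caught independently, with probabilities $\nu\bar g_j/(8\lambda)$.

Below, $\eta_0(\tau)$ and $\xi_i(\tau)$ denote the values of $\eta_{0,j_\tau}$ and $\xi_{i,j_\tau}$ used in round $\tau$.

**Lemma 2.** *With probability at least $1-\delta$, the following hold for all $k,s,t$ as above and all blocks $J$.*

- (E1) *If $t$ lies in the phase begun at $s$, then $|\hat R_j(\pi)-R_j(\pi)|\le\eta_jV_j(\pi)+\lambda/\eta_j$ for all $j$ and $\pi\in\Pi_j$.*
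- (E2) $\sum_{j:\,\bar g_j=g_j}\langle w_j,R_j-\hat R_j-\gamma V_j\rangle\le\iota/\gamma$.
- (E3) $\sum_{j\text{ heavy}}\bar g_j\le16\lambda(Z+\iota)/\nu$.
- (E4) $\sum_{\tau\in J}\eta_0(\tau)/p_\tau(a_\tau)\le2K\sum_{\tau\in J}\eta_0(\tau)+\iota$.
- (E5) *If $2^i\le|J|$, then $\sum_{\tau\in J}\xi_i(\tau)\le2h2^i\sum_P\nu(P)+2^i\bar\eta_i\iota$. Here $P$ ranges over the level-$i$ phases in $J$, and $\nu(P)$ is the budget of $P$.*

*Proof.* For (E1), Lemma 1(ii) and (1) show that $\exp(\pm\eta_j(\hat R_j(\pi)-R_j(\pi))-\eta_j^2V_j(\pi))$, stopped at the end of the phase, is a supermartingale in $t$. By the maximal inequality, it exceeds $e^\lambda$ with probability at most $e^{-\iota}/M$.

For (E2), fix $k,s,t$. Lemma 1(ii) with $\beta=\gamma$, together with Jensen's inequality over $w_j$ in each round, shows that the exponential of $\gamma$ times the left side has mean at most one.

Statements (E3) and (E4) follow from Lemma 1(i). In (E4), each summand lies in $[0,1]$ and has conditional mean $K\eta_0(\tau)$.

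For (E5), charge each phase, when it begins, the amount $\sum_\tau\xi_{i,j_\tau}$, with its own draws and with $\tau$ ranging over its *entire* $i$-block. These charges dominate the left side. Each is at most $2^i\bar\eta_i$, and its conditional mean is
$$2^i\nu(P)\big(1+\ln(\bar\eta_i/\nu(P))\big)\le h2^i\nu(P).$$
Apply Lemma 1(i), with charge zero in rounds where no phase begins.

The total failure probability is at most $6hT^2e^{-\iota}\le\delta$. ∎

We work on this event from now on.

### B.2 Regret in a phase

Suppose $t$ lies in the level-$k$ phase begun at $s$. Let $U_j$ and $U'_j$ be the sums of $u_{k,\tau}$ and $u_{k+1,\tau}$ over the rounds of $[s,t]$ in cell $j$. Neither level is reset during $(s,t]$, so the updates telescope:
$$U'_j=\sigma_{\eta'_j,q_j}(\hat R_j+2\eta'_jV_j),\qquad U_j=\sigma_{\eta_j,\,(1-\alpha)q_j+\alpha\mathrm{Unif}}(\hat R_j+2\eta_jV_j).$$
After round $t$ we have $G_k=\sum_j(U_j-U'_j)$.

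**Lemma 3.** *For every cell $j$:*

- (a) $U_j-U'_j\ge-\gamma n_j$.
- (b) $U_j\ge\max_\pi R_j(\pi)-2\lambda/\eta_j$.
- (c) *If $\eta_j\ge4\eta'_j$, then $U_j-U'_j\ge g_j/2-2\lambda/\eta_j$.*

*Proof.* Drop the index $j$, and write $Y=\hat R+2\eta V$ and $Y'=\hat R+2\eta'V$.

(a) If the cell is not visited, then $U=U'=0$. Otherwise, since $\eta\ge\eta'$ and $Y\ge Y'$,
$$U\ge\sigma_{\eta,q}(Y)+\frac{\ln(1-\alpha)}\eta\ge U'-\frac{2\alpha}\gamma\ge U'-\gamma.$$

(b) Every policy has initial weight at least $\alpha/M\ge e^{-\lambda}$, so $Y\le U+\lambda/\eta$ pointwise. By (E1), $Y\ge R-\lambda/\eta$.

(c) By (E1) and the bound on $Y$ just proved,
$$Y'\le\hat R+\tfrac12\eta V=\tfrac12Y+\tfrac12(\hat R-\eta V)\le\tfrac12R+\tfrac12(U+2\lambda/\eta).$$
Monotonicity and convexity give $U'\le\frac12\sigma_{\eta',q}(R)+\frac12U+\lambda/\eta$. Therefore
$$U-U'\ge\tfrac12\big(U-\sigma_{\eta',q}(R)\big)-\lambda/\eta,$$
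and (b) completes the proof. ∎

**Lemma 4.** *Every level-$k$ phase $P$ satisfies*
$$\mathrm{OPT}(P)-\sum_{\tau\in P}u_{k,\tau}\le\frac{8d\lambda}{\bar\eta_k}+17AK2^k\bar\eta_k+\frac{18\lambda\iota}\gamma.$$

*Proof.* The last round contributes at most $1$, because $u_{k,\tau}\ge0$. Let $[s,t]$ be the rest of the phase, which we may assume is nonempty.

If $\bar g_j<g_j$, then Lemma 3(b) and (1) give $\max R_j-U_j\le\bar g_j$. If $\bar g_j=g_j$, then Lemma 3(a) and convexity at $R_j$ give
$$U_j+\gamma n_j\ge U'_j\ge\sigma_{\eta'_j,q_j}(R_j)-\langle w_j,R_j-\hat R_j-\gamma V_j\rangle.$$
Summing over cells and using (E2),
$$\mathrm{OPT}([s,t])-\sum_jU_j\le\sum_j\bar g_j+\frac\iota\gamma+\gamma2^k.\tag{3}$$

Cells that are not heavy contribute at most $8d\lambda/\bar\eta_k$. If $\nu=\bar\eta_k$, there are no heavy cells, by (2).

Suppose instead that $\nu<\bar\eta_k$. The budget was not raised in round $t+1$, so $G_k<AK2^k\nu$ after round $t$. By (2), Lemma 3(c) applies to each caught cell, and gives
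$$U_j-U'_j\ge\bar g_j/4\ge2\lambda/\bar\eta_k.$$
Using Lemma 3(a) for the remaining cells,
$$2\lambda Z/\bar\eta_k\le G_k+\gamma2^k\le2AK2^k\nu.$$
Now (E3) yields
$$\sum_{j\text{ heavy}}\bar g_j\le16AK2^k\bar\eta_k+16\lambda\iota/\gamma.$$
Substitute these bounds in (3) and add the last round. ∎

### B.3 The cost of the lower levels

**Lemma 5.** *Every $k$-block $J$ satisfies*
$$\sum_{t\in J}u_{k,t}\le\sum_{t\in J}r_t(a_t)+h(A+18\iota)K2^k\bar\eta_k+4\iota.$$

*Proof.* We first compare level $0$ with the actual reward. Fix a round $t$, let $\eta,q,y$ be the level-$0$ quantities, and let $v(\pi)=1/p_t(\pi(x_t))$. Then $\eta\le1/4$, $\eta v\le1$ and $0\le\eta y\le3/2$. On this range $e^z\le1+z+z^2$, so
$$u_{0,t}\le\langle q,y\rangle+\eta\langle q,y^2\rangle.$$
The $q$-probability of any action $a$ is at most $(1+2K\eta)p_t(a)\le2p_t(a)$. Hence
$$\langle q,\hat r_t\rangle\le r_t(a_t)+2K\eta,\qquad\langle q,v\rangle\le2K,\qquad\langle q,\hat r_t^2\rangle\le2/p_t(a_t),$$
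where $\hat r_t$ is evaluated at $\pi(x_t)$. Since $y^2\le2\hat r_t^2+2v$, we obtain
$$u_{0,t}\le r_t(a_t)+10K\eta+4\eta/p_t(a_t).$$
Also $\eta_0(t)\le\bar\eta_k+\sum_{i<k}\xi_i(t)$. By (E4),
$$\sum_{t\in J}u_{0,t}\le\sum_{t\in J}r_t(a_t)+18K2^k\bar\eta_k+18K\sum_{i<k}\sum_{t\in J}\xi_i(t)+4\iota.\tag{4}$$

Next we show that each level $i<k$ pays for its own term. Let $J'\subset J$ be an $i$-block with final budget $\nu^*(J')$. If $\nu^*(J')>\gamma$, the phase preceding the last raise gained at least $AK2^i\nu^*(J')/2$. By Lemma 3(a), every phase $P$ gains at least $-\gamma|P|$. So, whether or not a raise occurred,
$$\sum_{t\in J'}(u_{i,t}-u_{i+1,t})\ge\tfrac12AK2^i\nu^*(J')-AK2^i\gamma.$$
The block $J'$ has at most $h^2$ phases, each with budget at most $\nu^*(J')$. By (E5) and $A=72h^3$,
$$
\begin{aligned}
18K\sum_{t\in J}\xi_i(t)&\le\sum_{J'}\tfrac12AK2^i\nu^*(J')+18\iota K2^i\bar\eta_i\\
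&\le\sum_{t\in J}(u_{i,t}-u_{i+1,t})+(A+18\iota)K2^k\bar\eta_k.
\end{aligned}
$$
Insert this in (4). The gains telescope to $\sum_{t\in J}(u_{0,t}-u_{k,t})$, and the claim follows. ∎

**Proof of Theorem 1.** Let $J$ be a $k$-block. If $|J|\le4dK\lambda$, then $\mathrm{Reg}(J)\le|J|\le2\sqrt{dK\lambda|J|}$.

Otherwise $\bar\eta_k=\max\{\gamma,\sqrt{d\lambda/(K|J|)}\}$. Sum Lemma 4 over the at most $h^2$ phases in $J$, using subadditivity of OPT, and apply Lemma 5. This gives
$$\mathrm{Reg}(J)=O(\iota^5)\cdot\Big(\sqrt{dK\lambda|J|}+K\gamma|J|+\frac\lambda\gamma\Big).$$
Every interval is a disjoint union of at most $2h$ blocks, and regret is subadditive. Finally, $\gamma=\mu/(2K)$ and $K\lambda=\widetilde O(\kappa)$. ∎

## Appendix C. Proofs of the Lower Bounds

It suffices to prove $f(n)=\Omega(\min\{n,B\})$ separately for each summand $B$, allowing logarithmic losses in Theorem 2(b). By definition $f(n)\ge\mu n$, so we may assume $\mu\le1/256$.

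### C.1 The static term

Auer et al. (2002, Theorem 5.1) give a distribution over $m$-round reward sequences on which every $K$-armed bandit algorithm has expected regret at least $\frac1{20}\min\{m,\sqrt{Km}\}$.

Use independent copies in $d'=\min\{d,n\}$ contexts, with $m=\lfloor n/d'\rfloor$ rounds each. The bound applies in each context, because a learner for one copy can simulate the others. For the tabular class this gives $f(n)=\Omega(\min\{n,\sqrt{dKn}\})$.

### C.2 A window with little exploration

In the *baseline* environment, action $K$ pays $3/4$ and every other action pays an independent fair bit. A *probe* is a play of an action other than $K$. In every context sequence used below, some policy always plays $K$.

Covering $[T]$ by intervals of the length that defines $\mu$ bounds the total regret by $2\mu T$. The baseline therefore has at most $8\mu T$ probes in expectation. Among the $\lfloor T/n\rfloor$ consecutive windows of length $n$, some window $I$ satisfies
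$$\mathbb E[\text{number of probes in }I]\le16\mu n.\tag{5}$$
In each case below, we show $f(n)=\Omega(n)$ for all $n$ up to a constant multiple of the claimed reaction cost. Monotonicity of $f$ then covers larger $n$.

### C.3 The tabular class

Cycle through $d'$ contexts, where $d'\in\{1,d\}$, and let $n\le d'(K-1)/(256\mu)$. Context $j$ occurs $n_j\le n/d'+1$ times in $I$.

Let $a^j\ne K$ be the action with the fewest expected baseline plays in context $j$ during $I$. Let $E_j$ be the event that it is played there at all. By (5), under the baseline,
$$\sum_jn_j\Pr(E_j)\le\Big(\frac n{d'}+1\Big)\frac{16\mu n}{K-1}\le\frac n8.\tag{6}$$

**One context, or a separable algorithm.** Change the reward of $a^j$ in context $j$ to $1$ throughout $I$. If $d'=1$, or if the algorithm is separable, its play in context $j$ is unaffected until $E_j$ occurs. So $\Pr(E_j)$ is unchanged.

Against the policy $j\mapsto a^j$, playing any other action costs at least $1/4$ in expectation. By (6), the regret is at least $7n/32$.

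With $d'=1$ this completes Theorem 2(a). That case is the classical argument of Garivier and Moulines (2011) and Daniely et al. (2015). With $d'=d$ it proves Theorem 3 for separable algorithms.

**An adaptive adversary.** Take $d'=d$ and draw independent fair bits $b_j$. During $I$, action $a^j$ pays $b_j$ in context $j$, up to and including the first time it is played there. All other rewards are as in the baseline.

Each bit is observed at most once, so the learner's observations have exactly the baseline law. Thus (6) still holds, and the learner's expected reward on $I$ is at most $3n/4$. Moreover, $E_j$ is independent of $b_j$, because $b_j$ is not seen before $E_j$ occurs.

Consider the policy that plays $a^j$ if $b_j=1$, and $K$ otherwise. Its expected reward is at least
$$\sum_jn_j\Big[\frac12\cdot\frac34+\frac12\Big(1-\frac{\Pr(E_j)}2\Big)\Big]\ge\frac{7n}8-\frac n{32}.$$
The expected regret is at least $3n/32$. By averaging, this holds for some fixed vector $(b_j)$, and hence against a fixed policy. This completes Theorem 3. ∎

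### C.4 Large factors

For Theorem 2(b), let $\mathcal X_j=\{j\}\times[K]^M$, and let $\Pi_j$ consist of the coordinate maps $\pi_\theta(j,z)=z_\theta$.

Each cell contains $\lfloor\log_KM\rfloor$ contexts on which these maps realize every labeling. Part (a), applied to $d\lfloor\log_KM\rfloor$ contexts, gives the static term. It also gives the term $\widetilde\Omega(\kappa/\mu)$ when $M\le(8KT)^2$.

So assume $m:=M-1\ge(8KT)^2$, and let $n\le(K-1)\ln m/(128\mu)$. Put $\rho=1/(K-1)\le1/2$ and $\ell=\lfloor32\mu n\rfloor$. Then
$$\ell\le n/8,\qquad e^{2\rho\ell}\le\sqrt m.$$

We use one cell, and repeat the same contexts $z_1,\dots,z_n$ in every window. Their last coordinate is $K$, and their other coordinates lie in $[K-1]$.

For $\theta\in[m]$, environment $\theta$ differs from the baseline only on one window. In round $t$ of that window, action $z_{t,\theta}$ pays $1$. The other actions in $[K-1]$ pay independent Bernoulli$(b)$ rewards, where $\rho+(1-\rho)b=1/2$.

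**Choosing the contexts.** Fix a transcript of actions and rewards for one window with at most $\ell$ probes. Let $L_\theta$ be its likelihood ratio between environment $\theta$ and the baseline. The learner's action probabilities cancel, leaving one factor for each probe:

- an observed $1$ contributes $2$ if $a_t=z_{t,\theta}$, and $2b$ otherwise;
- an observed $0$ contributes $0$ if $a_t=z_{t,\theta}$, and $2(1-b)$ otherwise.

Draw the coordinates $z_{t,\theta}$ independently and uniformly from $[K-1]$. Each factor then has mean $1$ and second moment $1/(1-\rho)\le e^{2\rho}$. So the $L_\theta$ are independent, with mean $1$ and second moment at most $\sqrt m$. By Lemma 1(iii),
$$\Pr\Big(\frac1m\sum_\theta L_\theta\le\frac12\Big)\le e^{-\sqrt m/8}\le e^{-KT}<(2K)^{-n}.$$
There are at most $(2K)^n$ transcripts. We can therefore fix contexts for which $\frac1m\sum_\theta L_\theta>\frac12$ holds for every transcript with at most $\ell$ probes.

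**The regret.** With these contexts, choose $I$ as in (5). Under the baseline, Markov's inequality shows that the learner makes at most $\ell$ probes in $I$ with probability at least $1/2$. For a uniformly random $\theta$, the same event therefore has probability at least $1/4$.

On this event, the learner plays $K$ at least $7n/8$ times. The policy $\pi_\theta$ earns $1$ in every round of $I$, so each such play costs $1/4$, and no round has negative regret. Some $\theta$ thus forces expected regret at least $7n/128$. This proves Theorem 2(b). ∎

## Appendix D. Omitted Proofs in Section 4

Corollary 1 is Theorem 1 combined with $\mu|I|\le\sqrt{d\kappa|I|}$.

**Proof of Corollary 2.** For the upper bound, take $\mu=(\kappa/T)^{1/3}$. Both $\mu n\le\mu\sqrt{Tn}$ and $\min\{n,\kappa/\mu\}\le\sqrt{n\kappa/\mu}$ are at most $\kappa^{1/3}T^{1/6}\sqrt n$. Apply Theorem 1 and $\mathrm{Reg}(I)\le|I|$.

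For the lower bound, the profile $\sqrt{\Gamma n}$ has $\mu=\sqrt{\Gamma/T}$. Theorem 2 at $n=T$ gives $\Gamma=\widetilde\Omega(d\kappa)$. At $n=\min\{T,\lceil\kappa/\mu\rceil\}$, it gives
$$\Gamma=\widetilde\Omega\big(\min\{T,\kappa\sqrt{T/\Gamma}\}\big),$$
and hence $\Gamma=\widetilde\Omega(\kappa^{2/3}T^{1/3})$. ∎

The same two calculations, with $d\kappa$ in place of $\kappa$ and Theorem 3 in place of Theorem 2, give the baseline entry for $\Gamma$ in Table 1.

**Proof of Corollary 3.** The expected regret on any interval of length $n$ is $\widetilde O(\sqrt{\Gamma n})$. Cutting $I$ where $\pi_t^\star$ changes and applying the Cauchy–Schwarz inequality gives the first bound.

For the second, we use the reduction from dynamic to interval regret as in Luo et al. (2018). Cut $I$ into $\lceil|I|/L\rceil$ pieces of length at most $L\le|I|$. On a piece $[s,e]$, we have $\mathcal R_t(\pi_t^\star)-\mathcal R_t(\pi_s^\star)\le2\Delta_{[s,e]}$. The expected dynamic regret is therefore $\widetilde O(|I|\sqrt{\Gamma/L}+L\Delta_I)$. Take
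$$L=\min\big\{|I|,\ \lceil(|I|\sqrt\Gamma/\Delta_I)^{2/3}\rceil\big\},$$
with $L=|I|$ when $\Delta_I=0$. ∎
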